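# Stabilization of Linear Systems over Lossy Networks without Acknowledgements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study output-feedback stabilization of a linear plant when commands and measurements are dropped at random, and the controller is never told which commands arrived. The stabilizability region of this "UDP-like" model was found twenty years ago for exact measurements of the full state. To our knowledge, the case of partial, noisy measurements has remained open.

We determine the region. A plant is mean-square stabilizable if and only if it is detectable, measurements arrive often enough, and one linear matrix inequality is feasible. The result allows any number of actuator links. It covers every plant when the sensor link is reliable, and otherwise every plant with no two distinct eigenvalues whose ratio is a root of unity. The stabilizing controller is nonlinear: it perturbs its commands so that one lost packet cannot mask another.

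Linear controllers cannot remove this masking. We show that deciding whether a linear controller of any order stabilizes the plant is strongly NP-hard. If packet drops are replaced by Gaussian fading, the same hardness holds for arbitrary controllers.

## 1 Introduction

Control over a lossy network is well understood when the actuator acknowledges each packet. The controller then knows which inputs reached the plant, and estimation separates from control. Without acknowledgements, every command adds to the controller's uncertainty about the state. Separation fails, and the optimal controller is nonlinear in general [2].

This paper asks when such a system can be stabilized at all. We consider

$$x_{t+1}=Ax_t+\sum_{i=1}^m \nu_{t,i}B_iu_{t,i}+w_t,\qquad y_t=\gamma_t(Cx_t+v_t). \tag{1.1}$$

Here $\nu_{t,i}\in\{0,1\}$ records whether the command on link $i$ arrives, and $\gamma_t\in\{0,1\}$ whether the measurement does. The controller sees $\gamma_t$ but not $\nu_{t,i}$. It therefore faces an unknown, time-varying input matrix.

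Our starting point is the regret lower bound of Minasyan, Gradu, Simchowitz and Hazan [1] for unknown time-varying systems. Their learner sees only the sum of a disturbance and its own input times a random gain, and must then cancel the disturbance. It fails because two values of the disturbance explain the observation equally well. We call this *masking*.

We find that masking governs (1.1). With packet drops, masking between commands needs an exact coincidence of their effects, which a small perturbation destroys. With continuous gains or linear controllers it persists, and it can encode Boolean constraints.

### 1.1 Contributions

**The stabilizability region.** We associate with each link an *exposure delay*: the time until a received measurement first depends on a given command. We show that no controller can stabilize the plant unless a linear matrix inequality (LMI) built from these delays is feasible. Under Assumption 1, we give a controller that succeeds whenever this LMI and two classical necessary conditions hold.

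It follows that, for almost every plant, one noisy scalar sensor gives the same region as exact measurement of the state. For single-input plants with all modes unstable, we obtain the critical delivery probability in closed form.

**Linear controllers and continuous gains.** We prove that stabilizability by linear output feedback over parallel lossy links is strongly NP-hard, with no restriction on controller order. For Gaussian fading the result holds for all causal controllers. The reduction also gives packet-drop systems that a nonlinear controller stabilizes but no linear one does, even a time-varying one.

#### Paper Structure

Section 2 defines the model and the exposure delays. Section 3 gives the converse (Theorem 3.1) and the matching controller (Theorem 3.3). Section 4 gives the hardness result (Theorem 4.1), and Section 5 lists what remains open. Deferred proofs are in Appendices A–D.

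### 1.2 Related Work

**Control without acknowledgements:** The closest results are those of Imer, Yüksel and Başar [3] and Schenato et al. [2]. They solve the problem, through coupled Riccati equations, when each received measurement gives the state exactly. Later work restricts the controller to be linear [4], or assumes a sensor that computes and knows the applied input [5].

The idea of inferring a packet's fate from the output, and enlarging the command to make this possible, is due to Epstein, Shi and Murray [6], who assume bounded noise and a reliable sensor link. We must decode many packets from one measurement, with perturbations small enough to lose none of the region. Our controller also alternates between waiting and acting, as in [7].

**Intermittent observations:** The condition $(1-\gamma)\rho(A)^2<1$ comes from Kalman filtering with lost measurements [8]. Park and Sahai [9] showed that eigenvalues whose ratio is a root of unity can change the threshold even for estimation. Assumption 1 sets these resonances aside.

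**Linear control over fading channels:** Elia [10] formulated stabilization by linear time-invariant controllers as a nonconvex synthesis problem. Exact conditions are known for single-input single-output plants and for special multivariable classes [11, 12]. General plants are treated by iterating coupled Riccati equations [13, 14]. We know of no earlier hardness result for this problem.

Static output feedback was recently proved NP-hard for deterministic plants [15, 16]. That hardness disappears once dynamic controllers of any order are allowed, whereas ours does not. Ding et al. [17] use anti-concentration to prove a converse against all controllers for a scalar system with multiplicative observation noise. Our divergence proof is in the same spirit.

**Unknown time-varying dynamics:** From [1] we take the masking construction. We also follow [1, 18] in splitting the output into an uncontrolled part and a Markov operator acting on past inputs. Neither paper considers stabilization over lossy links.

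## 2 Problem Setting

In (1.1), $x_t\in\mathbb R^{d_x}$, and $u_t\in\mathbb R^{d_u}$ is divided into $m$ blocks $u_{t,i}$. We take
$$\nu_{t,i}\sim\mathrm{Bernoulli}(p_i),\quad \gamma_t\sim\mathrm{Bernoulli}(\gamma),\quad w_t\sim\mathcal N(0,W),\quad v_t\sim\mathcal N(0,V),$$
with $p_i,\gamma\in(0,1]$, $W\succ0$ and $V\succeq0$. The initial state $x_0$ has finite second moment. All these variables are independent, and the model parameters are known.

**Stabilizability.** A *controller* chooses $u_t$ as a measurable function of $(\gamma_s,y_s)_{s\le t}$ and an independent random seed. It *stabilizes* the plant if
$$\sup_t\ \mathbb E\big[\|x_t\|^2+\|u_t\|^2\big]<\infty .$$
When $\gamma=1$, we call it *linear* if $u_t=\sum_{s\le t}K_{t,s}y_s$ for deterministic matrices $K_{t,s}$, and *static* if $u_t=Ky_t$.

**Key objects.** The Markov parameters of link $i$ are $G_i^{[k]}=CA^kB_i$. Let $y_t^{\mathrm{nat}}$ be the value of $Cx_t+v_t$ under zero input. Then

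$$y_t=\gamma_t\Big(y_t^{\mathrm{nat}}+\sum_{s<t}\sum_{i}\nu_{s,i}\,G_i^{[t-1-s]}u_{s,i}\Big). \tag{2.1}$$

**Definition 2.1 (Exposure delay).** The exposure delay of packet $(s,i)$ is
$$\tau_{s,i}=\inf\{k\ge0:\ \gamma_{s+1+k}=1\text{ and }G_i^{[k]}\ne0\}.$$
The packet is *exposed* at time $s+1+\tau_{s,i}$, which may be infinite.

The law of $\tau_{s,i}$ does not depend on $s$. Writing $\pi_i(k)=\mathbb P(\tau_{s,i}=k)$, we have
$$\pi_i(k)=\gamma\,(1-\gamma)^{\#\{j<k\,:\,G_i^{[j]}\neq0\}}\ \mathbb 1\{G_i^{[k]}\ne0\}.$$

An exposed packet may still be masked.

**Example 2.1.** Suppose a sensor reads $\nu_1a_1+\nu_2a_2$ with $a_1\ne0$. If $a_2=a_1$, the reading $a_1$ does not say which packet arrived. If $a_2=1.01\,a_1$, the four possible readings are distinct. If the gains are Gaussian instead, no choice of nonzero $a_1,a_2$ determines them.

**Assumptions.** The following is needed only for our positive result.

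**Assumption 1.** At least one of the following holds:

1. $\gamma=1$;
2. $C$ has full column rank;
3. no ratio of two distinct nonzero eigenvalues of $A$ is a root of unity.

Case 2 contains the setting solved in [2, 3]. Case 3 holds for almost every $A$, and it permits repeated eigenvalues and Jordan blocks.

**Notation.** We write $\bar B=[p_1B_1\ \cdots\ p_mB_m]$, $\sigma_i^2=p_i(1-p_i)$ and $\xi_{t,i}=\nu_{t,i}-p_i$. The spectral radius is $\rho(\cdot)$. Norms are Euclidean or operator norms unless marked. For a $d_u\times d_u$ matrix $U$ with diagonal blocks $U_{ii}$, let
$$\mathcal N_k(U)=\sum_{i=1}^m\sigma_i^2\,\pi_i(k)\,A^kB_i\,U_{ii}\,(A^kB_i)^\top .$$

## 3 Stabilization over Packet-Drop Links

The following conditions describe the region.

**Definition 3.1.** The system is *admissible* if $(A,C)$ is detectable, $(1-\gamma)\rho(A)^2<1$, and there is a matrix $Z=\begin{bmatrix}X&Y\\Y^\top&U\end{bmatrix}\succeq0$ such that

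$$X\ \succ\ [A\ \ \bar B]\,Z\,[A\ \ \bar B]^\top+\sum_{k\ge0}\mathcal N_k(U). \tag{3.1}$$

The series, whose terms are positive semidefinite, is required to converge.

If $\gamma=1$, link $i$ contributes at most one term, at the first $k$ with $G_i^{[k]}\neq0$. If no Markov parameter vanishes, link $i$ contributes $\sigma_i^2\Omega_i$, where
$$\Omega_i=\gamma B_iU_{ii}B_i^\top+(1-\gamma)A\Omega_iA^\top.$$
In both cases (3.1) is an explicit semidefinite program of polynomial size.

### 3.1 A Converse from Exposure Delays

**Theorem 3.1.** If some controller stabilizes (1.1), then the system is admissible.

By (2.1), no controller can react to a packet's fate before it is exposed. Until then, the deviation $\xi_{s,i}B_iu_{s,i}$ evolves in open loop, which produces the terms $\mathcal N_k$. Averaging second moments over time gives a solution of (3.1). The proof is in Appendix A.

### 3.2 Decoding the Delivery Sequence

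To match the converse, we must learn each packet's fate as soon as it is exposed. Let
$$\mathcal V_t=\{(s,i):\ 0\le s<t,\ G_i^{[t-1-s]}\neq0\}$$
be the set of packets on which a measurement at time $t$ depends. The next lemma removes all masking among them.

**Lemma 3.2.** For every $N\ge1$ and $\eta>0$ there are $\kappa>0$ and a causal rule with the following property. Given $R>0$ and nominal inputs $u_0^\circ,\dots,u_{N-1}^\circ$ revealed one at a time, the rule chooses $u_s$ with $\|u_s-u_s^\circ\|\le\eta R$ such that
$$\Big\|\sum_{(s,i)\in\mathcal V_t}\delta_{s,i}\,G_i^{[t-1-s]}u_{s,i}\Big\|\ge\kappa R$$
for every $t<N$ and every nonzero $\delta\in\{-1,0,1\}^{\mathcal V_t}$.

*Proof.* Let $M$ be the number of constraints $(t,\delta)$; we may assume $M\ge1$. Assign each constraint to the last time $s$ in the support of $\delta$. It then reads $\|b+Hu_s\|\ge\kappa R$, where $b$ depends only on earlier inputs and $H$ is a nonzero matrix from a fixed finite list.

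Choose a unit vector $e$ outside the kernels of these matrices. Set $h=\min_H\|He\|$ and $\kappa=\eta h/(2M)$. At time $s$, consider the candidates $u_s^\circ+(j/M)\eta Re$ for $j=0,\dots,M$. Under each $H$ their images are at least $2\kappa R$ apart. Each constraint therefore excludes at most one candidate, and some candidate satisfies them all. ∎

The separation $\kappa R$ is proportional to the scale $R$. Decoding can thus fail only if $R$ is at most a constant times the additive noise, and then a failure does little harm.

### 3.3 A Stabilizing Controller

The controller simulates an *ideal run*. This is the noise-free system started at a known state $z$, in which each packet's fate is announced on exposure. The ideal run plays $u_t^\circ=K\hat x_t$, where $K=Y^\top X^{-1}$ and

$$\hat x_0=z,\qquad \hat x_{t+1}=A\hat x_t+\bar Bu^\circ_t+\sum_{(s,i)\text{ exposed at }t+1}\xi_{s,i}A^{t-s}B_iu^\circ_{s,i}. \tag{3.2}$$

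We apply the controller to the observable part of the plant. Call an arrival pattern $\gamma_0,\dots,\gamma_L$ *revealing* if $\gamma_jCA^jx=0$ for all $j\le L$ implies $A^Lx=0$. For such a pattern, there is a matrix $D$ that maps $(\gamma_jCA^jx)_{j\le L}$ to $A^Lx$ for every $x$.

---

**Algorithm 1** Listen, Perturb and Decode

**Input:** gain $K$, lengths $L$ and $N$, perturbation size $\eta$. Repeat the following epoch.

1. Play zero input at epoch times $0,\dots,L-1$, and record $y_0,\dots,y_L$.
2. If the arrival pattern is not revealing, play zero once more and end the epoch.
3. Otherwise set $z=D(y_0,\dots,y_L)$ and $R=\|z\|$, and relabel the current time as $0$. If $R=0$, play zero for $N$ steps and end the epoch.
4. For $t=0,\dots,N-1$:
   - If $t\ge1$ and $\gamma_t=1$, find $\hat\nu\in\{0,1\}^{\mathcal V_t}$ minimizing $\big\|y_t-CA^tz-\sum_{\mathcal V_t}\hat\nu_{s,i}G_i^{[t-1-s]}u_{s,i}\big\|$. Record its entries for the newly exposed packets.
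   - Compute $u_t^\circ=K\hat x_t$ from (3.2), with the recorded values in place of $\nu$.
   - Play the perturbed input $u_t$ given by Lemma 3.2.

---

**Theorem 3.3.** Under Assumption 1, system (1.1) is stabilizable if and only if it is admissible. When it is, Algorithm 1 stabilizes it for suitable $L$, $N$ and $\eta$.

*Proof Sketch.* We choose $L$ so that non-revealing patterns contribute little to the second moment. By (3.1), the ideal run decays in mean square, so a large $N$ undoes the growth during listening. A small $\eta$ then makes the perturbations negligible. The resulting $\kappa$ may be tiny, but it affects only the gain from the additive noise. Appendix B gives the full proof. ∎

Theorem 3.3 shows that $C$ matters only through detectability and the zero pattern of the Markov parameters. If Assumption 1 holds, $(A,C)$ is detectable and no Markov parameter vanishes, the region is the same as for $C=I$ and $V=0$. Nonminimum-phase zeros, which restrict linear time-invariant controllers [11, 12], play no role.

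With one input, the LMI can be solved by hand.

**Corollary 3.4.** Let $d_u=1$ and let Assumption 1 hold. Suppose $(A,B,C)$ is controllable and observable, all eigenvalues of $A$ lie strictly outside the unit circle, and $(1-\gamma)\rho(A)^2<1$. Define
$$S=\Big(\sum_{j\ge1}A^{-j}B(A^{-j}B)^\top\Big)^{-1},\qquad \mathcal J=\sum_{k\ge0}\pi(k)\,(A^kB)^\top S\,(A^kB).$$
Then the plant is stabilizable if and only if $p>\mathcal J/(1+\mathcal J)$.

For a scalar plant with pole $a$, this becomes $a^2(p+\gamma-2p\gamma)<p+\gamma-p\gamma$, which agrees with the full-state results of [2, 3].

## 4 Linear Controllers and Continuous Gains

Algorithm 1 uses both a nonlinear decoder and the discreteness of the gains. This section shows that the problem is hard without either one.

Take $\gamma=1$, $W=V=I$, $x_0\sim\mathcal N(0,I)$ and scalar links. Replace $\nu_{t,i}$ by independent gains $\beta_{t,i}$ of mean $1$ and variance $\varsigma_i^2$. Packet drops are the case $\beta_{t,i}=\nu_{t,i}/p_i$ with $p_i=1/(1+\varsigma_i^2)$, since the factor $1/p_i$ can be absorbed into $B_i$.

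We reduce from positive 1-in-3 SAT, which is NP-complete [19; 20, problem LO4]. An instance is a family of three-element subsets of $[q]$, called clauses. It is *satisfiable* if some $\chi\in\{0,1\}^q$ has $\sum_{j\in S}\chi_j=1$ for every clause $S$.

**Theorem 4.1.** From an instance one can compute, in polynomial time, rational data $(A,B,C,\varsigma)$ with polynomially bounded numerators and denominators such that:

- **(a)** If the instance is satisfiable, one static controller stabilizes the plant for every law of the gains with the given means and variances.
- **(b)** If it is unsatisfiable and the gains are Gaussian, then under every controller, almost surely $\|x_t\|+\|u_t\|\ge2^t$ for all large $t$.
- **(c)** Under packet drops, the plant is always stabilizable. It is stabilizable by a linear controller if and only if the instance is satisfiable.

Stabilizability over packet-drop links is therefore strongly NP-hard for every class of controllers between static and linear. Over Gaussian fading links it is strongly NP-hard for every class containing the static controllers. Parts (b) and (c) also show that means and variances of the gains do not determine stabilizability.

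The reduction uses one copy of the masking construction of [1] per variable. Two links feed a sensor that reports only their sum, while the clause modes depend on one summand. Using both links masks that summand, so the controller must choose one. The proof is in Appendix D.

## 5 Discussion and Future Work

Under Assumption 1, the absence of acknowledgements affects stabilizability only through the exposure delays. The case left open is a resonant plant with partial measurements and a lossy sensor link. Theorem 3.1 still applies there, but a tight condition would have to include the estimation threshold of [9].

We do not claim an algorithm for evaluating (3.1) on every input. When $\gamma<1$, it requires the zero set of the Markov parameters, and finding that set includes the Skolem problem. Algorithm 1 is also far from efficient: its decoder enumerates delivery patterns, and its noise gain may be very large. It would be useful to know the best quadratic cost attainable near the boundary of the region, and whether the characterization extends to correlated drops.

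## A The Converse

### A.1 Informed Controllers

Let $\mathcal H_t$ consist of the seed, $x_0$, $w_{<t}$, $v_{\le t}$, $\gamma_{\le t}$, and the fates of the packets exposed by time $t$. Call an input process *informed* if each $u_t$ is a function of $\mathcal H_t$.

By (2.1) and induction, every controller produces an informed process. The ideal run is informed as well. For an informed process, define $\hat x_0=x_0$ and

$$\hat x_{t+1}=A\hat x_t+\bar Bu_t+w_t+\sum_{s\le t}\sum_i\mathbb 1\{\tau_{s,i}=t-s\}\,\xi_{s,i}A^{t-s}B_iu_{s,i}. \tag{A.1}$$

Then $\hat x_t$ is a function of $\mathcal H_t$, and

$$x_t-\hat x_t=\sum_{s<t}\sum_i\mathbb 1\{\tau_{s,i}>t-1-s\}\,\xi_{s,i}A^{t-1-s}B_iu_{s,i}. \tag{A.2}$$

Let $Z_t$ be the second-moment matrix of $(\hat x_t,u_t)$, with diagonal blocks $X_t$ and $U_t$.

**Lemma A.1.** For any $W\succeq0$ and any informed process with square-integrable inputs,

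$$X_{t+1}=[A\ \ \bar B]Z_t[A\ \ \bar B]^\top+W+\sum_{k=0}^t\mathcal N_k(U_{t-k}), \tag{A.3}$$

$$\mathbb E\|x_t\|^2=\operatorname{tr}X_t+\sum_{k<t}\sum_i\sigma_i^2\,\mathbb P(\tau_{0,i}>k)\,\mathbb E\|A^kB_iu_{t-1-k,i}\|^2. \tag{A.4}$$

*Proof.* Condition on the whole sequence $(\gamma_j)$, which fixes all exposure times. The noise $w_t$ and the $\xi_{s,i}$ not exposed by time $t$ are then centered, mutually independent, and independent of $\mathcal H_t$.

Their coefficients in (A.1) and (A.2) are functions of $\mathcal H_t$. The corresponding terms are thus uncorrelated with one another and with $(\hat x_t,u_t)$.

Now remove the conditioning. The delay $\tau_{s,i}$ depends only on $\gamma_{>s}$, so it is independent of $u_s$. Both identities follow. ∎

### A.2 Proof of Theorem 3.1

Fix a stabilizing controller.

**The LMI.** By (A.4), the matrices $Z_t$ are bounded. Let $Z\succeq0$ be a subsequential limit of $T^{-1}\sum_{t<T}Z_t$. Fix $k_0$, drop the terms $k>k_0$ from (A.3), and average over $t<T$. A fixed time shift changes each average by $O(1/T)$, so
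$$X\succeq[A\ \ \bar B]Z[A\ \ \bar B]^\top+W+\sum_{k\le k_0}\mathcal N_k(U).$$
Letting $k_0\to\infty$ and using $W\succ0$ gives (3.1).

**The measurement rate.** Let $e^*A=\lambda e^*$ with $e\neq0$ and $|\lambda|=\rho(A)$. Condition on $(\gamma_j)$, and let $\ell\le t$ be maximal with $\gamma_{t-\ell+1}=\dots=\gamma_t=0$. The inputs up to time $t$ do not depend on $w_{t-\ell},\dots,w_t$. Hence
$$\mathbb E|e^*x_{t+1}|^2\ge e^*We\sum_{k=0}^t\mathbb P(\ell\ge k)|\lambda|^{2k}=e^*We\sum_{k=0}^t\big((1-\gamma)\rho(A)^2\big)^k .$$
Boundedness forces $(1-\gamma)\rho(A)^2<1$.

**Detectability.** Let $P$ be the orthogonal projector onto the unobservable subspace. For small $\epsilon>0$, write $w_t=w_t'+w_t''$ with independent Gaussian summands and $w_t''\sim\mathcal N(0,\epsilon P)$. The outputs, and hence the inputs, do not depend on $w''$. Thus
$$\mathbb E\|x_t\|^2\ge\epsilon\sum_{k<t}\|A^kP\|_F^2.$$
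Boundedness forces $A$ to be stable on that subspace. ∎

## B Analysis of Algorithm 1

Assume admissibility and Assumption 1.

We may take $(A,C)$ observable. Indeed, in the Kalman decomposition the observable part has the same Markov parameters and inherits both hypotheses. To obtain its LMI solution, delete the unobservable rows and columns of $Z$. The unobservable part is a stable linear system driven by the observable state, the delivered inputs and the noise. Its second moments are bounded whenever theirs are.

### B.1 The Listening Phase

Let $q_k=\|A^k\|^2\,\mathbb P(\gamma_0,\dots,\gamma_k\text{ is not revealing})$. We use the following theorem of Schmidt.

**Fact B.1 ([21]).** Consider a complex linear recurrence sequence of order at most $n$ that is not identically zero. Suppose its characteristic roots are nonzero and no ratio of two distinct roots is a root of unity. Then it has at most $n^\star$ zeros, where $n^\star$ depends only on $n$.

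**Lemma B.2.** We have $\sum_kq_k<\infty$, and $\mathbb P(\tau_{0,i}>k)\,\|A^kB_i\|^2\le\|B_i\|^2q_k$.

*Proof.* If $\gamma=1$, observability gives $q_k=0$ for $k\ge d_x$. So let $\gamma<1$. If $C$ has full column rank, any pattern with an arrival is revealing.

In case 3, let $k\ge d_x$ and suppose the pattern is not revealing. Take $x$ with $A^kx\ne0$ and $\gamma_jCA^jx=0$ for all $j\le k$. Then $x'=A^{d_x}x$ is nonzero and lies in the range of $A^{d_x}$, on which $A$ is invertible.

By observability, some coordinate of the sequence $j\mapsto CA^jx'$ is not identically zero, and Fact B.1 applies to it. The pattern therefore has at most $n^\star$ arrivals in $[d_x,k]$.

In cases 2 and 3 alike, a non-revealing pattern has probability $O(k^{n^\star}(1-\gamma)^k)$. Summability follows from $\|A^k\|^{1/k}\to\rho(A)$ and $(1-\gamma)\rho(A)^2<1$.

For the second claim, we may assume $A^kB_i\ne0$. If $\tau_{0,i}>k$, then $\gamma_{1+j}CA^jB_i=0$ for all $j\le k$. So $\gamma_1,\dots,\gamma_{k+1}$ is not revealing. ∎

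### B.2 The Ideal Run

The state of the ideal run at time $t$ is $\Psi_tz$. Here $\Psi_t$ is a random matrix that depends only on the drops and takes finitely many values.

**Lemma B.3.** $\mathbb E\|\Psi_t\|^2\to0$ as $t\to\infty$.

*Proof.* By (3.1), $X\succ0$. The Schur complement gives $Z\succeq\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^\top$. Define the monotone linear map
$$\mathcal L(M)=(A+\bar BK)M(A+\bar BK)^\top+\sum_k\mathcal N_k(KMK^\top).$$
Then (3.1) implies $\mathcal L(X)\preceq\theta X$ for some $\theta<1$.

Let $S_T=\sum_{t\le T}X_t$. Summing (A.3) with $W=0$ gives $S_T\preceq zz^\top+\mathcal L(S_{T-1})$. If $zz^\top\preceq\alpha X$, induction yields $S_T\preceq\alpha X/(1-\theta)$. Hence $\sum_t\operatorname{tr}X_t$ and $\sum_t\mathbb E\|u_t^\circ\|^2$ are finite.

By (A.4) and Lemma B.2, $\sum_t\mathbb E\|\Psi_tz\|^2<\infty$. Apply this to each vector $z$ of a basis. ∎

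### B.3 Proof of Theorem 3.3

Necessity is Theorem 3.1. For sufficiency, let $c_N=\sum_{k<N}\sum_i\|A^kB_i\|$. By Lemmas B.2 and B.3, we can choose $L$, then $N\geq1$, then $\eta>0$, so that

$$2\|A\|^2q_L\le\tfrac14,\qquad 2\|A^L\|^2\,\mathbb E(\|\Psi_N\|+c_N\eta)^2\le\tfrac14 . \tag{B.1}$$

Below, $c$ denotes constants that may depend on the model and on $L,N,\eta$, but not on time. Consider an epoch starting at time $s$, and set
$$\zeta_s=\sum_{t=s}^{s+L+N}(\|w_t\|+\|v_t\|).$$

**Short epochs.** If the pattern is not revealing, then

$$\|x_{s+L+1}\|\le\|A\|\|A^L\|\|x_s\|+c\zeta_s. \tag{B.2}$$

**Long epochs.** Suppose the pattern is revealing. There are finitely many matrices $D$, so
$$\|z-x_{s+L}\|\le c\zeta_s,\qquad R\le\|A^L\|\|x_s\|+c\zeta_s.$$
Whatever the decoder returns, each nominal input equals $z$ multiplied by one of finitely many matrices. All inputs in the epoch thus have norm at most $cR$.

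Use the relabelled time of Step 4. At each received measurement,
$$y_t-CA^tz=\sum_{(s',i)\in\mathcal V_t}\nu_{s',i}G_i^{[t-1-s']}u_{s',i}+n_t,\qquad \|n_t\|\le c_1\zeta_s,$$
for a constant $c_1$. There are two cases.

- *If $c_1\zeta_s<\kappa R/2$*, Lemma 3.2 shows that every decoding is correct. The nominal inputs are then those of the ideal run with the same drops. By linearity, the final state differs from $\Psi_Nz$ by at most $c_N\eta R+c\zeta_s$.
- *Otherwise*, $R\le2c_1\zeta_s/\kappa$. Then $x_{s+L}$, all the inputs, and the final state have norm at most $c\zeta_s$. This case includes $R=0$.

Since $\Psi_N$ is bounded, both cases give

$$\|x_{s+L+N}\|\le(\|\Psi_N\|+c_N\eta)\|A^L\|\|x_s\|+c\zeta_s. \tag{B.3}$$

**Concluding the proof.** Let $E_s$ be the event that an epoch starts at time $s$. Set $M_s=\mathbb E[\mathbb 1_{E_s}\|x_s\|^2]$, with $M_s=0$ for $s<0$. The pair $(\mathbb 1_{E_s},x_s)$ is independent of all drops from time $s$ on.

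An epoch starting at $t>0$ follows either a short epoch started at $t-L-1$ or a long one started at $t-L-N$. Squaring (B.2) and (B.3) and applying (B.1) gives
$$M_t\le\tfrac14M_{t-L-1}+\tfrac14M_{t-L-N}+c .$$
Hence $\sup_tM_t<\infty$.

Throughout an epoch started at $s$, we have $\|x_t\|+\|u_t\|\le c(\|x_s\|+\zeta_s)$. Therefore
$$\mathbb E[\|x_t\|^2+\|u_t\|^2]\le c+c\sum_{s=t-L-N}^tM_s,$$
which is bounded. ∎

## C Proof of Corollary 3.4

We use a standard fact about minimum-energy control of the deterministic pair $(A,B)$. The least input energy that drives $x$ to zero asymptotically is $x^\top Sx$, and it is attained by a gain $K_0$ with $F=A+BK_0$ stable. In particular, for all $x$ and all scalars $\omega$,
$$x^\top Sx\le\omega^2+(Ax+B\omega)^\top S(Ax+B\omega),\qquad S=\sum_{t\ge0}(K_0F^t)^\top K_0F^t .$$

Let $\Omega=\sum_k\pi(k)A^kB(A^kB)^\top$, which is finite by Lemma B.2. Then $\mathcal J=\operatorname{tr}(S\Omega)$, and the series in (3.1) equals $p(1-p)U\Omega$. By Theorem 3.3, it suffices to show that (3.1) is feasible exactly when $(1-p)\mathcal J<p$.

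Suppose (3.1) holds. Take its inner product with $S\succ0$ and use the inequality above with $\omega=pu$. This gives
$$\operatorname{tr}(SX)>\operatorname{tr}(SX)-p^2U+p(1-p)\mathcal JU,$$
so $(1-p)\mathcal J<p$.

Conversely, suppose $(1-p)\mathcal J<p$. For $\epsilon>0$, let $X$ solve $X=FXF^\top+\Omega+\epsilon I$. Set $K=K_0/p$ and $Z=\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^\top$. Then $p^2U=\mathcal J+\epsilon\operatorname{tr}S$. For small $\epsilon$ we have $p(1-p)U<1$, and (3.1) follows. ∎

## D Hardness of Stabilization

### D.1 The Construction

We may assume there is at least one clause and every variable occurs in some clause. Let $n$ be the number of variables plus the number of clauses. Define $J:\mathbb R^{2q}\to\mathbb R^n$ by
$$(Ja)[j]=a_{j,0}+a_{j,1}\ \text{ for each variable }j,\qquad (Ja)[S]=\sum_{j\in S}a_{j,1}\ \text{ for each clause }S .$$

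The input is $u=(b,a,f)\in\mathbb R\times\mathbb R^{2q}\times\mathbb R^n$, of dimension $d=1+2q+n\ge11$. Set
$$\varepsilon=\frac1{8d},\qquad \Lambda=2^{16}d^3.$$
The link carrying $b$ has $\varsigma=\varepsilon\Lambda^{-6}$. Every other link has $\varsigma=\varepsilon\Lambda^{-5}$.

A tilde marks a delivered input, so $\tilde u_i=\beta_iu_i$, and $\mathbf 1$ is the all-ones vector. The state is $(h,r,g,o)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^q$, with dynamics

$$\begin{aligned}
h_{t+1}&=\Lambda^6\big(h_t-\tilde b_t+(\mathbf 1^\top\tilde a_t+\mathbf 1^\top\tilde f_t)/\Lambda\big)+w_t^h,\\
r_{t+1}&=\Lambda^4\big(r_t+\tilde b_t\mathbf 1-J\tilde a_t-\tilde f_t/\Lambda\big)+w_t^r,\\
g_{t+1}&=r_t+\tilde b_t\mathbf 1-\tilde f_t/\Lambda+w_t^g,\\
o_{t+1}[j]&=\tilde a_{t,j,0}+\tilde a_{t,j,1}+w_t^o[j].
\end{aligned}$$

The output is $y_t=(h_t,g_t,o_t)+v_t$. All the data have polynomially bounded numerators and denominators.

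Define the residuals
$$\bar h_t=h_t-b_t+(\mathbf 1^\top a_t+\mathbf 1^\top f_t)/\Lambda,\qquad \bar r_t=r_t+b_t\mathbf 1-Ja_t-f_t/\Lambda .$$
Write $\beta_{t,i}=1+\varsigma_i\omega_{t,i}$, where $\omega_{t,i}$ has mean $0$ and variance $1$. Then

$$h_{t+1}=\Lambda^6\bar h_t+\varepsilon\sum_i\pm\,\omega_{t,i}u_{t,i}+w_t^h,\qquad r_{t+1}=\Lambda^4\bar r_t+\frac{\varepsilon}{\Lambda}\sum_i\omega_{t,i}u_{t,i}\,c_i+w_t^r, \tag{D.1}$$

for fixed signs and fixed vectors $c_i$ with $\|c_i\|_\infty\le1$.

### D.2 Proof of Part (a)

Let $\chi$ be a satisfying assignment. Let $E:\mathbb R^q\to\mathbb R^{2q}$ place coordinate $j$ in slot $(j,\chi_j)$, so that $JE\mathbf 1=\mathbf 1$. Use the static controller
$$\hat r=\Lambda^4(y^g-JEy^o),\qquad f=\Lambda\hat r,\qquad b=\frac{y^h+\mathbf 1^\top\hat r}{1-q/\Lambda},\qquad a=bE\mathbf 1 .$$

Substitution gives $\bar h_t=-v_t^h$ and $\bar r_t=r_t-\hat r_t$. Only one link per variable is used, so $\tilde a_{t-1}=E(o_t-w_{t-1}^o)$. For $t\ge1$, the difference $r_t-\hat r_t$ is therefore a fixed linear function of $(w_{t-1},v_t)$. Both residuals have bounded second moments.

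Let $\alpha_t=(\mathbb E\|u_t\|^2)^{1/2}$, and let $O(1)$ denote terms bounded in $t$. By (D.1), the $L^2$ norm of $h_{t+1}$ is at most $\varepsilon\alpha_t+O(1)$. That of each coordinate of $r_{t+1}$ is at most $\varepsilon\alpha_t/\Lambda+O(1)$.

Each coordinate of $u_{t+1}$ then has $L^2$ norm at most $4\varepsilon\alpha_t+O(1)$, so
$$\alpha_{t+1}\le4\varepsilon\sqrt d\,\alpha_t+O(1)\le\alpha_t/2+O(1).$$
Thus $u$, $h$ and $r$ have bounded second moments, and so do $g$ and $o$. ∎

### D.3 Proof of Part (b)

**Lemma D.1.** If $\Xi\sim\mathcal N(\mu,s^2)$, then $\mathbb P(|\Xi|<\theta\max\{|\mu|,s\})\le2\theta$ for all $\theta>0$.

*Proof.* We may assume $\theta\le1/2$ and $s>0$. If $s\ge|\mu|$, bound the density by $1/(s\sqrt{2\pi})$. Otherwise let $\lambda=|\mu|/(2s)$, and let $\varphi$ be the standard normal density. On the interval in question, the density of $\Xi$ is at most $\varphi(\lambda)/s$. The probability is then at most $4\theta\lambda\varphi(\lambda)\le\theta$. ∎

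Fix a controller. Let $\mathcal F_t$ be generated by the seed, $x_0$, $w_{<t}$, $\beta_{<t}$ and $v_{\le t}$. Define
$$\mu_t=\max_j\min\{|a_{t,j,0}|,|a_{t,j,1}|\},\qquad \Phi_t=\max\big\{\|u_t\|_\infty,\ \Lambda|\bar h_t|,\ \Lambda\mu_t,\ \Lambda^3\|\bar r_t\|_\infty\big\}.$$
The definitions of the residuals give

$$|h_t-b_t|\le d\,\Phi_t/\Lambda,\qquad |h_t|\le2\Phi_t,\qquad \|r_t\|_\infty\le6\Phi_t. \tag{D.2}$$

In particular, $\Phi_0>0$ almost surely.

For each clause $S$ and each $\chi\in\{0,1\}^S$ with $\sum_{j\in S}\chi_j\ne1$, define the *test*
$$\psi(r)=\sum_{j\in S}\chi_j\,r[j]-r[S].$$
There are at most $5d$ tests. Each satisfies $|\psi(\mathbf 1)|\ge1$ and $|\psi(r)|\le4\|r\|_\infty$.

**Lemma D.2.** If the instance is unsatisfiable, then at every time $t$ some test has $|\psi(r_t+h_t\mathbf 1)|\le5d\,\Phi_t/\Lambda$.

*Proof.* Let $\chi_j$ index the larger of $|a_{t,j,0}|$ and $|a_{t,j,1}|$. This assignment violates some clause $S$. The corresponding test satisfies
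$$|\psi(Ja_t)|=\Big|\sum_{j\in S}\big(\chi_ja_{t,j,0}-(1-\chi_j)a_{t,j,1}\big)\Big|\le3\mu_t .$$
Now $r_t+h_t\mathbf 1=\bar r_t+Ja_t+f_t/\Lambda+(h_t-b_t)\mathbf 1$. By (D.2), the test has absolute value at most $(4+3+4+4d)\Phi_t/\Lambda$. Since $d\ge11$, the claim follows. ∎

**Lemma D.3.** If the instance is unsatisfiable and the gains are Gaussian, then for all $\theta>0$,
$$\mathbb P(\Phi_{t+1}<\theta\Phi_t\mid\mathcal F_t)\le\theta/64 .$$

*Proof.* Condition on $\mathcal F_t$, assume $\Phi_t>0$, and call the event $\mathcal E$. We distinguish cases by the term that attains $\Phi_t$, and apply Lemma D.1 in each.

*Case 1: $\Phi_t=\Lambda|\bar h_t|$.* By (D.1), $h_{t+1}$ is Gaussian with mean of magnitude $\Lambda^5\Phi_t$. On $\mathcal E$, (D.2) gives $|h_{t+1}|<2\theta\Phi_t$. The probability is at most $4\theta/\Lambda^5$.

*Case 2: $\Phi_t=\Lambda^3\|\bar r_t\|_\infty$.* Some coordinate of $r_{t+1}$ is Gaussian with mean of magnitude $\Lambda\Phi_t$. On $\mathcal E$, its magnitude is below $6\theta\Phi_t$. The probability is at most $12\theta/\Lambda$.

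*Case 3: $\Phi_t=\Lambda\mu_t$.* This is the masking step. Let $j$ attain $\mu_t$, and let $S$ be a clause containing $j$. Condition further on $w_t$, on $v_{t+1}$, on the sum $\tilde a_{t,j,0}+\tilde a_{t,j,1}$, and on the time-$t$ gains of all other links. These determine $y_{t+1}$, and hence $u_{t+1}$.

Conditionally, $\tilde a_{t,j,1}$ is still Gaussian. With $\varsigma=\varepsilon\Lambda^{-5}$, its variance is
$$\varsigma^2\,\frac{a_{t,j,0}^2\,a_{t,j,1}^2}{a_{t,j,0}^2+a_{t,j,1}^2}\ \ge\ \frac{\varsigma^2\mu_t^2}{2}.$$
The residual $\bar r_{t+1}[S]$ equals $-\Lambda^4\tilde a_{t,j,1}$ plus a quantity fixed by the conditioning. Its standard deviation is thus at least $\varepsilon\Phi_t/(\sqrt2\Lambda^2)$. On $\mathcal E$, its magnitude is below $\theta\Phi_t/\Lambda^3$. The probability is at most $24d\theta/\Lambda$.

*Case 4: $\Phi_t=|u_{t,i}|$ for some $i$.* For each test, $\psi(r_{t+1}+h_{t+1}\mathbf 1)$ is Gaussian. By (D.1), its coefficient on $\omega_{t,i}$ is
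$$\varepsilon u_{t,i}\big(\pm\psi(\mathbf 1)+\psi(c_i)/\Lambda\big),$$
so its standard deviation is at least $\varepsilon\Phi_t/2$. On $\mathcal E$, Lemma D.2 gives a test of magnitude below $5d\theta\Phi_t/\Lambda$. A union bound over the tests gives probability at most $5d\cdot160d^2\theta/\Lambda$.

Since $\Lambda=2^{16}d^3$, each of the four bounds is at most $\theta/64$. ∎

Lemma D.3 implies that $\Phi_t>0$ almost surely for every $t$. It also gives
$$\mathbb E\big[(\Phi_t/\Phi_{t+1})^{1/2}\,\big|\,\mathcal F_t\big]\le\int_0^\infty\min\{1,(8\lambda)^{-2}\}\,d\lambda=\tfrac14 .$$
Hence $\mathbb E(\Phi_0/\Phi_t)^{1/2}\le4^{-t}$, and Markov's inequality gives $\mathbb P(\Phi_t\le4^t\Phi_0)\le2^{-t}$.

By the Borel–Cantelli lemma, almost surely $\Phi_t>4^t\Phi_0$ for all large $t$. Since $\Phi_t\le6\Lambda^3(\|x_t\|+\|u_t\|)$, part (b) follows. ∎

### D.4 Proof of Part (c)

**Linear controllers.** Under a linear controller, $x_{t+1}-w_t$ is linear in $(x_s,v_s)_{s\le t}$. Its coefficients are affine in $\beta_t$, which is independent of the past. By induction, all second moments depend on the gains only through their means and variances.

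If the instance is unsatisfiable, part (b) and Fatou's lemma show that these moments are unbounded under Gaussian gains. They are then unbounded under packet drops as well. If the instance is satisfiable, part (a) supplies a linear controller.

**General controllers.** First replace $C$ by the identity. Modify the controller of Section D.2 by setting $\hat r=y^r$, $a_{j,0}=2b/3$ and $a_{j,1}=b/3$. Then $Ja=b\mathbf 1$ and $\mathbf 1^\top a=qb$, so $\bar h_t=-v_t^h$ and $\bar r_t=-v_t^r$. The estimates of Section D.2 apply unchanged, and this controller stabilizes the plant. By Theorem 3.1, (3.1) is feasible with all exposure delays equal to zero.

Now restore the original $C$. Every input enters $h$, so $CB_i\ne0$ for all $i$ and the exposure delays are again zero. The pair $(A,C)$ is observable, because $h,g,o$ are measured and $g_{t+1}=r_t$ under zero input and noise. The system is therefore admissible, and Theorem 3.3 provides a stabilizing controller. ∎
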